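\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\newdefinition{dfn}{Definition}
\newdefinition{alg}{Algorithm}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{frontmatter}

\title{Exact and conditional simulation of symmetric stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show how to simulate a symmetric $\alpha$-stable random field, $0<\alpha<2$, without approximation error at finitely many sites where its values are linearly independent. The algorithm uses exact real arithmetic and independent draws of the normalized kernel functions. Its expected cost is polynomial in $1/\lambda$, where $\lambda$ bounds from below the eigenvalues of the second moment matrix of a draw. If such a $\lambda$ is known, we also sample exactly from the conditional distribution given observations $x$. The expected number of draws is then at most $p(0)/p(x)$ times a polynomial in $1/\lambda$, where $p$ is the density of the observations. Among algorithms that learn the field only through draws, this is optimal for each field and each $x$, up to a factor polynomial in $1/\lambda$ and $|x|$. For the planar stable L\'evy motion, conditional simulation and the computation of the conditional median or mode are NP-hard for worst-case data.
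\end{abstract}

\end{frontmatter}

\section{Introduction}

A Gaussian random field can be simulated exactly at finitely many sites, and kriging turns such a sample into a sample conditioned on data. This gives the whole predictive distribution. Stable random fields are the natural counterpart for data with heavy tails, but their conditional distributions are much less accessible.

This paper treats the following problem. A symmetric $\alpha$-stable field $X$ has been observed at $t_1,\ldots,t_n$, with result $x\in\R^n$. We want a sample from
\begin{equation}\label{eq:target}
\mathcal{L}\bigl(X(t_{n+1}),\ldots,X(t_{n+m})\mid X(t_1)=x_1,\ldots,X(t_n)=x_n\bigr).
\end{equation}
We assume that the $n+m$ values are linearly independent, that exact real arithmetic is available, and that we can draw the normalized kernel functions at a random argument, as in the LePage series. Let $\lambda>0$ be a lower bound for the eigenvalues of the second moment matrix of one draw, and let $p$ be the density of the observations. For fixed $\alpha\in(0,2)$ we prove the following.
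\begin{enumerate}
\item Without observations, exact simulation is possible at an expected cost polynomial in $1/\lambda$, whatever the spectral measure is (Theorem~\ref{th:EUS}).
\item If $\lambda$ is known, (\ref{eq:target}) can be sampled exactly for every $x$. On average this takes at most $\lambda^{-C}p(0)/p(x)$ draws and $\lambda^{-Cn}p(0)/p(x)$ operations (Theorem~\ref{th:ECS}).
\item For each field and each $x$, this number of draws is optimal up to a factor polynomial in $1/\lambda$ and $|x|$. The comparison is with all algorithms, exact or approximate, that know the field only through draws and $\lambda$ (Theorem~\ref{th:lower}).
\item Explicit knowledge of the field does not always help. For the planar stable L\'evy motion, sampling from (\ref{eq:target}) and computing its median or mode are NP-hard for worst-case data, already for $m=1$ (Theorem~\ref{th:NP}).
\end{enumerate}

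Our starting point is the work of Karcher, Shmileva and Spodarev \cite{KSS13}, see also \cite{SSR15}. They construct three linear predictors for stable fields. They also note that conditional simulation and the maximum likelihood predictor, studied in \cite{Pai98}, are available only for Gaussian and sub-Gaussian fields.

Exact unconditional generators are known for stable variables \cite{CMS76}, and hence for sub-Gaussian vectors and for spectral measures with finite support \cite{MN94}. In other cases one discretizes the spectral measure or the kernel \cite{BNR93,KSS13b}, or truncates a series and adds a Gaussian remainder \cite{CLL08,CR07}. Conditioning has been approached by Markov chain Monte Carlo \cite{LB24}. We know of no earlier exact method with finite expected cost for general spectral measures and all $\alpha\in(0,2)$, with or without conditioning. For max-stable fields both problems have been solved \cite{DEO16,DER13}. There only finitely many Poisson points affect finitely many sites, whereas in a stable sum all of them do.

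We use the classical representation of a symmetric stable vector as a Gaussian vector whose covariance matrix is an infinite random series \cite{ST94}. This series is never summed. We fix it implicitly and sample the Gaussian vector from bounded unbiased estimates of the inverse matrix. Several devices are borrowed: generation of an infinite object on demand \cite{PR08}, bounds on an infinite sequence that are simulated in advance \cite{BC15}, randomized Neumann series \cite{FL50}, and Poisson coins \cite{BPR06}. The auxiliary vector in Lemma~\ref{lem:cond} is an analogue of the latent variable in \cite{JLP09}. The shift by an expected maximum in the proof of Lemma~\ref{lem:U} adapts an idea from \cite{DHKN21}.

Section~\ref{sec:prelim} fixes the model and describes the conditional distribution. Section~\ref{sec:methods} contains the two algorithms and their properties, Section~\ref{sec:examples} treats particular fields, and Section~\ref{sec:discussion} lists open problems. Proofs are collected in the Appendix.

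\section{Preliminaries}\label{sec:prelim}

We refer to \cite{ST94} for background on symmetric $\alpha$-stable ($S\alpha S$) laws. Throughout, $0<\alpha<2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\alpha$, and on the exponents $\eta,\kappa$ and the order of a moment where these occur. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the usual order on symmetric matrices.

Let $X(t)=\int_E f_t(e)M(de)$, $t\in\R^d$, where $M$ is an $S\alpha S$ random measure with control measure $\mu$. Put $D=n+m$ and $\bX=(X(t_1),\ldots,X(t_D))^\T$. A superscript $o$ selects the observed part, that is, the first $n$ coordinates of a vector or the upper left $n\times n$ block of a matrix.

\begin{dfn}[Spectral vector]
A random vector $V$ in $\R^D$ with $|V|\le1$ is a \textit{spectral vector} of $\bX$ if
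\begin{equation}\label{eq:cf}
\E\exp\{i\langle\theta,\bX\rangle\}=\exp\{-\E|\langle\theta,V\rangle|^\alpha\},\qquad\theta\in\R^D.
\end{equation}
We denote the smallest eigenvalue of $\E VV^\T$ by $\lambda(V)$.
\end{dfn}

A spectral vector always exists after a change of scale. Let $\boldsymbol f=(f_{t_1},\ldots,f_{t_D})^\T$ and choose a probability density $w$ with respect to $\mu$ and a number $\sigma$ such that $|\boldsymbol f|^\alpha\le\sigma^\alpha w$. If $e$ has density $w$, then $V=\boldsymbol f(e)/(\sigma w(e)^{1/\alpha})$ is a spectral vector of $\bX/\sigma$. Alternatively, $V$ may be drawn from the normalized spectral measure. We assume that this scaling has been done.

The vector $\bX$ is \textit{full-dimensional} if its components are linearly independent. This is equivalent to $\lambda(V)>0$ and is assumed from now on. The letter $\lambda$ denotes a number with $0<\lambda\le\lambda(V)$. Taking the trace gives $D\le1/\lambda$. In particular $\lambda\le1/2$ if $n,m\ge1$, and then constants and powers of $D$ can be absorbed into $\lambda^{-C}$. Since $|s|^\alpha\ge s^2$ for $|s|\le1$,
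\begin{equation}\label{eq:scale}
\lambda|\theta|^\alpha\le\E|\langle\theta,V\rangle|^\alpha\le|\theta|^\alpha.
\end{equation}

\begin{dfn}[Draws and operations]
A \textit{draw} is an independent copy of $V$. An \textit{operation} is an exact arithmetic operation or comparison of real numbers, an evaluation of $\exp$, $\log$ or the integer part, a memory access, or the generation of a uniform, normal or gamma variable. An algorithm is \textit{exact} if it stops almost surely and its output has precisely the required distribution.
\end{dfn}

This is the usual model of random variate generation \cite{Dev86}. Our algorithms do not evaluate any integral over $E$.

Let $\Pi$ be a Poisson process on $(0,\infty)\times\R^D$ with intensity $dr\,\Prob(V\in dv)$, and let $b=2\,\Gamma(1-\alpha/2)^{-2/\alpha}\le2$. Given $u\in\R^n$, retain each point $(r,v)$ independently with probability $\exp\{-br^{-2/\alpha}\langle u,v^o\rangle^2/2\}$ and put
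\begin{equation}\label{eq:Sigma}
\Sigma(u)=\sum_{(r,v)\text{ retained}}b\,r^{-2/\alpha}vv^\T.
\end{equation}
The series converges, because its trace is at most the positive $\alpha/2$-stable variable $S=\sum_{(r,v)\in\Pi}br^{-2/\alpha}$. Recall that $\Prob(S>s)\le Cs^{-\alpha/2}$.

For $n\ge1$ let $H(u)=\E|\langle u,V^o\rangle|^\alpha$. Let $U$ be a random vector in $\R^n$, independent of $\Pi$, whose density is proportional to the characteristic function $e^{-H(u)}$ of $\bX^o$. By homogeneity, $H(U)$ is gamma distributed with shape $n/\alpha$. Hence (\ref{eq:scale}) gives
\begin{equation}\label{eq:Umom}
\E|U|^{\alpha k}\le C(n/\lambda)^k,\qquad k>0.
\end{equation}

\begin{lem}[Conditional distribution]\label{lem:cond}
The matrices $\Sigma(u)$ are almost surely positive definite, and $\bX$ has the mixed normal law $\mathcal N(0,\Sigma(0))$. For $n,m\ge1$, the vectors $\bX$ and $\bX^o$ have the continuous positive densities
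\begin{equation}\label{eq:dens}
p(x,z)=p(0)\,\E\bigl[e^{-Q/2}\varphi_{\Sigma(U)}(z\mid x)\bigr],\qquad p(x)=p(0)\,\E e^{-Q/2}.
\end{equation}
Here $Q=x^\T(\Sigma(U)^o)^{-1}x$, and $\varphi_\Sigma(\cdot\mid x)$ is the conditional density of the last $m$ coordinates under $\mathcal N(0,\Sigma)$, given that the first $n$ equal $x$.
\end{lem}

For every $x\in\R^n$, we understand (\ref{eq:target}) as the law with density $p(x,\cdot)/p(x)$. The cost of conditioning will be governed by
$$\Lambda(x)=p(0)/p(x)\ge1.$$

\begin{lem}[Size of $\Lambda$]\label{lem:Lambda}
For $n,m\ge1$ and all $x\in\R^n$ we have $\Lambda(x)\le\lambda^{-Cn}(1+|x|)^{(1+\alpha)n}$. Moreover, $\E[1/\Lambda(\bX^o)]=2^{-n/\alpha}$ and $\Prob(|\bX^o|>s)\le Cs^{-\alpha}$ for $s>0$.
\end{lem}

We shall use three known tools. A \textit{$q$-coin} is an experiment that shows heads with probability $q$.

\begin{itemize}
\item[(T1)] \textit{Poisson coin} \cite{BPR06}. Let $\xi_1,\xi_2,\ldots$ be independent copies of a variable $\xi\in[0,a]$. Take a Poisson number, with mean $a$, of independent uniform variables $\omega_i\in[0,a]$, and declare heads if $\omega_i>\xi_i$ for all of them. By thinning, this is an $e^{-\E\xi}$-coin. It uses $a$ copies of $\xi$ on average.
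\item[(T2)] \textit{Linear Bernoulli factory} \cite{Hub16}. Let $a>1$ and $\delta\in(0,1)$ be known, and let the unknown $q$ satisfy $aq\le1-\delta$. Then an $aq$-coin can be produced from at most $9.5\,a/\delta$ independent $q$-coins on average, with a proportional number of operations.
\item[(T3)] \textit{Matrix Chernoff bound} \cite[Theorem~1.1]{Tro12}. Let $Y_k$ be finitely many independent random $D\times D$ matrices with $0\preceq Y_k\preceq I$ and $\sum_k\E Y_k\succeq aI$. Then $\sum_kY_k\succeq(a/2)I$ with probability at least $1-De^{-a/8}$.
\end{itemize}

\section{Simulation methods}\label{sec:methods}

The first $J$ terms of (\ref{eq:Sigma}) leave a remainder of order $J^{1-2/\alpha}$, which is not summable in $J$ for $\alpha\ge1$. It is therefore too expensive to settle a rejection step by adding terms until upper and lower bounds decide it. We add terms only until the remainder is moderately small, and then inspect a few terms of the remainder at random.

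\subsection{Exact Unconditional Simulation (EUS)}

The construction is given for a general $u$, since it will be used again for conditioning. Write $\Sigma=\Sigma(u)=\sum_{k\ge1}A_k$, where $A_k$ collects the terms with $r\in(k-1,k]$, and put $\Sigma_J=A_1+\cdots+A_J$. Fix $\eta\in(0,2/\alpha-1)$.

\begin{lem}[Generation on demand]\label{lem:access}
One can generate a random number $B\ge1$, and afterwards any of the matrices $A_k$ in any order, so that the $A_k$ have the correct joint law and the following holds.
\begin{enumerate}
\item Generating $A_k$ takes at most $B\log(2k)$ draws and $CD^2B\log(2k)$ operations.
\item $\|A_k\|\le B\bigl((k-1)^{-\eta}-k^{-\eta}\bigr)$ for all $k\ge2$.
\item Let $J_0$ be the smallest power of two with $\Sigma_{J_0}\succeq bJ_0^{-2/\alpha}I$. For every $k>0$,
$$\E B^k\le C,\qquad\E J_0^k\le C\bigl(|u|^\alpha+\lambda^{-1}\log(2D)\bigr)^k.$$
\end{enumerate}
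\end{lem}

We call $u$, $B$ and the whole sequence $(A_k)$, with the variables that produce them, the \textit{environment}. Each $A_k$ is stored when it is first generated. In the analysis we may thus regard the environment as fixed in advance.

For $0<\varepsilon\le1/4$, let $J(\varepsilon)$ be the smallest power of two $J$ such that $\varepsilon\Sigma_J-BJ^{-\eta}I$ is positive definite. This can be tested by a Cholesky decomposition. Given $J=J(\varepsilon)$, take $\omega$ uniform on $(0,1)$ and set $N=\lceil J\omega^{-1/\eta}\rceil$. Then $\pi_k=\Prob(N=k)=J^\eta((k-1)^{-\eta}-k^{-\eta})$ for $k>J$. By Lemma~\ref{lem:access}, the matrix $T=A_N/\pi_N$ satisfies
\begin{equation}\label{eq:T}
0\preceq T\preceq BJ^{-\eta}I\preceq\varepsilon\Sigma_J,\qquad\E[T\mid\text{environment}]=\Sigma-\Sigma_J.
\end{equation}
Fresh values of $\omega$ give copies of $T$ that are independent given the environment.

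\begin{lem}[Gaussian coin]\label{lem:coin}
Let $J=J(\varepsilon)$ and $\Sigma_J=LL^\T$ with $L$ lower triangular. Let $w\in\R^D$ and $y=L^{-1}w$. Given the environment, one can flip a coin whose probability of heads is
\begin{equation}\label{eq:coin}
\exp\bigl\{-\tfrac12w^\T\Sigma^{-1}w+\tfrac12(1-2\varepsilon)|y|^2\bigr\}\in\bigl[e^{-2\varepsilon|y|^2},1\bigr],
\end{equation}
using $4\varepsilon|y|^2$ copies of $T$ on average. The same holds for $w\in\R^n$ with $\Sigma^o,L^o$ in place of $\Sigma,L$.
\end{lem}

\begin{alg}[EUS]\mbox{}
\begin{enumerate}
\item Start an environment with $u=0$. Put $\varepsilon=1/(4D)$ and compute $J(\varepsilon)$ and $L$.
\item Generate $y\sim\mathcal N(0,(1-2\varepsilon)^{-1}I)$ and flip the coin (\ref{eq:coin}) for $w=Ly$.
\item On heads, return $w$. On tails, repeat step 2 in the same environment.
\end{enumerate}
\end{alg}

Since the environment is kept after a rejection, the unknown determinant of $\Sigma$ plays no role.

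\subsubsection{Properties of the EUS method}

\begin{thm}\label{th:EUS}
Let $\bX$ be a full-dimensional $S\alpha S$ vector in $\R^D$ with spectral vector $V$.
\begin{enumerate}
\item The EUS method is exact for the law of $\bX$. It uses no information on $V$ other than draws.
\item Let $\kappa>\alpha/(2-\alpha)$ and choose $\eta\in(1/\kappa,2/\alpha-1)$. The expected number of draws is at most $C\bigl(D\lambda(V)^{-2/\alpha}\bigr)^\kappa$. The expected number of operations is at most $D^3$ times this bound.
\end{enumerate}
\end{thm}

\subsection{Exact Conditional Simulation (ECS)}

Now let $n,m\ge1$, suppose that $\lambda$ is known, and fix $\eta=1/\alpha-1/2$. Conditioning weights the law of $\Sigma(0)$ by a Gaussian likelihood, which contains the unbounded factor $(\det\Sigma(0)^o)^{-1/2}$. In (\ref{eq:dens}) this factor has been absorbed by passing to $\Sigma(U)$. The remaining weight $e^{-Q/2}$ is a probability, so rejection sampling applies once $U$ is available.

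\begin{lem}[Sampling the characteristic function]\label{lem:U}
The vector $U$ can be generated exactly with at most $\lambda^{-C}$ draws and $\lambda^{-Cn}$ operations on average.
\end{lem}

\begin{alg}[ECS]\mbox{}
\begin{enumerate}
\item Generate $U$ and start a new environment with $u=U$.
\item Compute $J=J(1/4)$ and $Q_0=x^\T(\Sigma_J^o)^{-1}x$. Flip an $e^{-Q_0/4}$-coin. If it shows heads, flip the $n$-dimensional coin (\ref{eq:coin}) with $w=x$ and $\varepsilon=1/4$. Unless both show heads, go back to step 1.
\item Put $\varepsilon=1/(4(m+Q_0))$. Compute $J(\varepsilon)$, the corresponding $L$, and $y_1=(L^o)^{-1}x$.
\item Generate $y_2\sim\mathcal N(0,(1-2\varepsilon)^{-1}I)$ in $\R^m$. For $y=(y_1,y_2)$, the vector $w=Ly$ has the form $(x,z)$. Flip the coin (\ref{eq:coin}) for $w$. On heads, return $z$. On tails, repeat step 4 in the same environment.
\end{enumerate}
\end{alg}

\subsubsection{Properties of the ECS method}

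\begin{thm}\label{th:ECS}
Let $\bX$ be $S\alpha S$ with spectral vector $V$, let $n,m\ge1$, and let a number $0<\lambda\le\lambda(V)$ be given. For every $x\in\R^n$ the following holds.
\begin{enumerate}
\item The ECS method is exact for the conditional law (\ref{eq:target}).
\item The number of executions of step 1 is geometric with mean $\Lambda(x)$.
\item The expected number of draws is at most $\lambda^{-C}\Lambda(x)$, and the expected number of operations is at most $\lambda^{-Cn}\Lambda(x)$.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:Lambda}, the cost is polynomial in $1/\lambda$ and $|x|$ when the number $n$ of observations is fixed.

\begin{remark}
Let $m=1$ and let $z_{(1)}<\cdots<z_{(k)}$ be the ordered outputs of $k$ independent runs. Given the data, these outputs and $X(t_{n+1})$ are exchangeable. For $i<j$, the interval $[z_{(i)},z_{(j)}]$ therefore covers $X(t_{n+1})$ with conditional probability exactly $(j-i)/(k+1)$, for every $x$. This includes the range $\alpha\le1$, where the field has no mean.
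\end{remark}

The next theorem shows that the factor $\Lambda(x)$ is inherent in the problem. It bounds the cost at every individual $V$ and $x$.

\begin{thm}\label{th:lower}
Fix $n,m\ge1$, $\lambda>0$ and $x\in\R^n$. Consider an algorithm that may depend on $\alpha,n,m,\lambda,x$ and may use any amount of computation, but has access to $V$ only through draws. Suppose that, for every spectral vector with $\lambda(V)\ge\lambda$, the law of its output is within total variation distance $1/4$ of (\ref{eq:target}). Then, for every spectral vector with $\lambda(V)\ge2\lambda$, its number $\tau$ of draws satisfies
$$1+\E\tau\ \ge\ \Bigl(\frac{\lambda}{2+|x|}\Bigr)^{C}\Lambda(x).$$
\end{thm}

\begin{remark}
By Lemma~\ref{lem:Lambda} and Markov's inequality, data generated by the field satisfy $\Lambda(x)\ge\delta\,2^{n/\alpha}$ and $|x|\le C\delta^{-1/\alpha}$ with probability at least $1-2\delta$. Suppose that $1/\lambda$ grows polynomially in $n$. Then unconditional simulation has polynomial cost, while the algorithms of Theorem~\ref{th:lower} need exponentially many draws for typical data.
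\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[Moving averages]
Let $X(t)=\int_{\R^d}f(t-e)M(de)$ with Lebesgue control measure and a bounded kernel $f\in L^\alpha(\R^d)$. Choose $j\in\{1,\ldots,D\}$ uniformly, and then $e$ with density proportional to $|f(t_j-e)|^\alpha$. The vector
$$V=\boldsymbol f(e)\Big/\Bigl(\sum_{i=1}^D|f(t_i-e)|^\alpha\Bigr)^{1/\alpha}$$
is a spectral vector of $\bX/(D^{1/\alpha}\|f\|_\alpha)$, and
$$\E VV^\T\succeq D^{-2/\alpha}\|f\|_\alpha^{-\alpha}\|f\|_\infty^{\alpha-2}\int\boldsymbol f(e)\boldsymbol f(e)^\T de.$$
The last integral is the covariance matrix of the Gaussian moving average with the same kernel. Suppose that the sites lie in $h\Z^d$, $h\le1$, and that $|\hat f(\xi)|$ is bounded below by a positive multiple of $(1+|\xi|)^{-s}$. Plancherel's theorem, with the integral restricted to $[-\pi/h,\pi/h]^d$, bounds the eigenvalues of this matrix from below by a multiple of $h^{2s-d}$. On a regular grid in $[0,1]^d$, the cost of the EUS method is therefore polynomial in the number of grid points. This covers $f(e)=\exp(-|e|)$, with $s=d+1$.
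\end{example}

\begin{example}[Harmonizable fields]
Consider a real stationary harmonizable $S\alpha S$ field. Let $\xi$ be drawn from its normalized control measure and let $\phi$ be an independent uniform phase. Up to scale, $V=D^{-1/2}(\cos(\langle t_j,\xi\rangle+\phi))_{j\le D}$ is a spectral vector. Here $2D\lambda(V)$ is the smallest eigenvalue of the correlation matrix $(\E\cos\langle t_i-t_j,\xi\rangle)_{i,j}$.
\end{example}

Finally, consider the planar $S\alpha S$ L\'evy motion $Y(s_1,s_2)=M([0,s_1]\times[0,s_2])$, $s_1,s_2\ge0$, with Lebesgue control measure. It is one of the two test fields in \cite{KSS13}. Unconditional simulation is easy, and an algorithm designed for this one field is not subject to Theorem~\ref{th:lower}. Conditioning is nevertheless hard. The next statement refers to ordinary bit complexity, with integer sites and integer data written in binary.

\begin{thm}\label{th:NP}
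Fix $\alpha\in(0,2)$. Unless $\mathrm{NP}=\mathrm{RP}$, none of the following can be done by a randomized polynomial time algorithm for the law of $Y(1,1)$ given finitely many other values of $Y$:
\begin{enumerate}
\item computing its median up to an additive error $1$, with probability at least $3/4$;
\item computing a mode (a maximum likelihood predictor) in the same sense;
\item sampling, up to an additive error $1$, from a law within total variation distance $1/4$ of it.
\end{enumerate}
\end{thm}

\section{Discussion and open problems}\label{sec:discussion}

Exact conditional simulation is available for all full-dimensional $S\alpha S$ vectors with a spectral vector that can be drawn and a known bound $\lambda$. Theorems~\ref{th:lower} and \ref{th:NP} give a computational reason to keep the linear predictors of \cite{KSS13} for large data sets. Our bounds are theoretical. We have not implemented the algorithms or optimized their constants, and the exponent $\kappa$ tends to infinity as $\alpha\to2$.

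Symmetry enters through the Gaussian mixture in Lemma~\ref{lem:cond}, so skewed fields are not covered. The totally skewed case with $\alpha\ge1$ appears to need a different idea.

The upper and lower bounds match for draws, but not for operations, because of the factor $\lambda^{-Cn}$ in Lemma~\ref{lem:U}. For $\alpha\ge1$ the law of $U$ is log-concave. It would be interesting to generate it exactly with polynomially many operations.

The data in the proof of Theorem~\ref{th:NP} have polynomially many digits but are very large. We do not know whether the L\'evy motion can be conditioned on typical data in polynomial time.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
We have $\int_0^\infty(1-\exp\{-yr^{-2/\alpha}\})\,dr=\Gamma(1-\alpha/2)y^{\alpha/2}$ for $y\ge0$. The Laplace functional of $\Pi$ thus gives
$$\E\exp\{-\theta^\T\Sigma(0)\theta/2\}=\exp\{-\E|\langle\theta,V\rangle|^\alpha\}.$$
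By (\ref{eq:cf}), $\bX$ has the mixed law $\mathcal N(0,\Sigma(0))$. Infinitely many draws span $\R^D$ almost surely, so $\Sigma(0)$ is positive definite.

Weighting the law of a Poisson process by $\exp\{-\sum g(r,v)\}$, where $g\ge0$, and normalizing multiplies its intensity by $e^{-g}$, as a comparison of Laplace functionals shows. Independent thinning has the same effect. Hence, for measurable $F\ge0$,
\begin{equation}\label{eq:tilt}
\E\bigl[F(\Sigma(0))\exp\{-u^\T\Sigma(0)^ou/2\}\bigr]=e^{-H(u)}\,\E F(\Sigma(u)).
\end{equation}
In particular, $\Sigma(u)$ is almost surely positive definite.

Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. It is bounded by $\varphi_\Sigma(0)=(2\pi)^{-D}\int e^{-\theta^\T\Sigma\theta/2}d\theta$, and $\E\varphi_{\Sigma(0)}(0)<\infty$ by (\ref{eq:scale}). So $p(x,z)=\E\varphi_{\Sigma(0)}(x,z)$ is continuous and positive, and the same argument applies to $p(x)$. Now write
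$$\varphi_\Sigma(x,z)=\varphi_\Sigma(z\mid x)\,e^{-x^\T(\Sigma^o)^{-1}x/2}\,(2\pi)^{-n}\int_{\R^n}e^{-u^\T\Sigma^ou/2}\,du.$$
Take expectations at $\Sigma=\Sigma(0)$ and use (\ref{eq:tilt}) together with $p(0)=(2\pi)^{-n}\int e^{-H(u)}du$. This gives the first formula in (\ref{eq:dens}). Integration over $z$ gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Lambda}]
Let $K=\E V^o(V^o)^\T$ and $F=\sum_{i=1}^nV_i^o(V_i^o)^\T$ for independent draws $V_i$. Expanding the determinant gives $\E\det F=n!\det K$. By the Cauchy--Binet formula, each principal minor of $F$ of order $n-1$ has as its mean $n!$ times the corresponding minor of $K$. Hence
$$\E[\det F\cdot\tr F^{-1};\ \det F>0]\le n!\det K\cdot\tr K^{-1}\le(n/\lambda)\,\E\det F.$$
So the event $\{\det F>0,\ \tr F^{-1}\le2n/\lambda\}$ contributes at least half of $\E\det F$. Since $\det F\le1$ and $n\le1/\lambda$, we obtain $\Prob(F\succeq\lambda^2I/2)\ge n!\,\lambda^n/2$.

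Put $r_0=c(\lambda/(1+|x|))^\alpha$, with $c\le1/2$ so small that $b(2r_0)^{-2/\alpha}\lambda^2/2\ge|x|^2$. Consider the following event: $\Pi$ has exactly $n$ points with $r\le1$, all of them have $r\in(r_0,2r_0)$, their matrix $F$ satisfies $F\succeq\lambda^2I/2$, and the points with $r>1$ contribute at most $C$ to $S$. For large $C$, its probability is at least $e^{-1}r_0^n\lambda^n/4$. On this event,
$$x^\T(\Sigma(0)^o)^{-1}x\le1,\qquad\det\Sigma(0)^o\le(S/n)^n\le(Cr_0^{-2/\alpha})^n.$$
Therefore $p(x)\ge(c\lambda r_0^{1+1/\alpha})^n$. Also $p(0)\le\int e^{-\lambda|u|^\alpha}du\le(Cn/\lambda)^{n/\alpha}$. This proves the bound on $\Lambda$.

The difference of two independent copies of $\bX^o$ has the law of $2^{1/\alpha}\bX^o$. Its density at zero is thus $\int p(x)^2dx=2^{-n/\alpha}p(0)$, which is the second claim. Finally, the conditional mean of $|\bX^o|^2$ in the Gaussian mixture is at most $S$. Hence $\Prob(|\bX^o|>s)\le\E\min(1,S/s^2)\le Cs^{-\alpha}$.
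\end{proof}

\subsection{Proofs for the EUS method}

\begin{proof}[Proof of Lemma~\ref{lem:access}]
The numbers $\nu_k$ of points of $\Pi$ with $r\in(k-1,k]$ are independent Poisson variables with mean one. We construct them together with an upper bound.

Let $E_0,E_1,\ldots$ be standard exponential variables and let $K$ satisfy $\Prob(K=k)=1/(k(k+1))$ for $k\ge1$, all independent. Put
$$\xi_k=\frac{E_0}{k(k+1)}+E_k\mathbf 1\{k\ne K\},\qquad k\ge1.$$
The $\xi_k$ are independent standard exponential variables. Indeed, for such a sequence the variables $k(k+1)\xi_k$ are exponential with rates summing to one. Their minimum and its position are independent and distributed as $E_0$ and $K$. By lack of memory, the excesses of the other variables over the minimum are again independent exponential variables with the original rates.

Let $\nu$ be Poisson with mean one and define $\nu_k=\max\{j\ge0:\Prob(\nu\ge j)\ge1-e^{-\xi_k}\}$. These variables have the required law. Since $\Prob(\nu\ge j)\le1/j!\le2^{1-j}$,
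$$2^{\nu_k-1}\le\frac1{1-e^{-\xi_k}}\le1+\frac1{\xi_k}\le k(k+1)\Bigl(1+\frac1{E_0}\Bigr).$$
For $k\ge2$ we have $\|A_k\|\le b\nu_k(k-1)^{-2/\alpha}$ and $(k-1)^{-\eta}-k^{-\eta}\ge\eta k^{-1-\eta}$. Recall that $1+\eta<2/\alpha$. For a sufficiently large constant $c_0\ge1$, the number
$$B=c_0\bigl(1+\log(1+1/E_0)\bigr)$$
therefore satisfies assertion 2 and $\nu_k\le B\log(2k)$ for all $k\ge1$. All moments of $B$ are finite.

At the start we generate only $E_0$ and $K$. To obtain $A_k$, we generate $E_k$ and compute $\nu_k$. We then generate $\nu_k$ points $(r,v)$, with $r$ uniform on $(k-1,k]$ and $v$ a draw, and thin them. This proves assertion 1.

It remains to bound $J_0$. Let $j\ge\max(|u|^\alpha,10/\lambda)$ be a power of two. A point with $r>j$ is retained with probability at least $e^{-b/2}\ge e^{-1}$. For $j<k\le2j$, put $Y_k=vv^\T$ if $\nu_k\ge1$ and the first point $(r,v)$ generated for $A_k$ is retained. Otherwise put $Y_k=0$. These matrices are independent, and $\E Y_k\succeq(1-e^{-1})e^{-1}\lambda I\succeq(\lambda/5)I$. By (T3), with probability at least $1-De^{-\lambda j/40}$ we have $\sum_kY_k\succeq(\lambda j/10)I\succeq I$, and then $\Sigma_{2j}\succeq b(2j)^{-2/\alpha}I$. Thus $\Prob(J_0>2j)\le De^{-\lambda j/40}$. Summing over dyadic $j$ gives assertion 3.
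\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
We condition on the environment. For independent copies $T_i$ of $T$, put $\Delta_i=L^{-1}T_iL^{-\T}$ and $\Delta=\E\Delta_i$. By (\ref{eq:T}), $0\preceq\Delta_i\preceq\varepsilon I$ and $\Sigma=L(I+\Delta)L^\T$. Let $G$ be independent of the $T_i$ with $\Prob(G=k)=2^{-k}$, $k\ge1$, and define
$$P=I+(-2)^G\Delta_1\cdots\Delta_G.$$
Then $\|P-I\|\le(2\varepsilon)^G\le2\varepsilon$ and $\E P=\sum_{k\ge0}(-\Delta)^k=(I+\Delta)^{-1}$. Consequently
$$\xi=\tfrac12\bigl(y^\T Py-(1-2\varepsilon)|y|^2\bigr)\in[0,2\varepsilon|y|^2],\qquad\E\xi=\tfrac12\bigl(w^\T\Sigma^{-1}w-(1-2\varepsilon)|y|^2\bigr).$$
Apply (T1) with $a=2\varepsilon|y|^2$ and note that $\E G=2$. The relations (\ref{eq:T}) pass to upper left blocks, and $\Sigma_J^o=L^o(L^o)^\T$. So the same proof works in dimension $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:EUS}]
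We first bound the work for general $u$ and $\varepsilon$. The condition defining $J(\varepsilon)$ holds as soon as $J\ge J_0$ and $BJ^{-\eta}<\varepsilon bJ_0^{-2/\alpha}$. Since $2/(\alpha\eta)>1$, it follows that
\begin{equation}\label{eq:J}
J(\varepsilon)\le C\bigl(BJ_0^{2/\alpha}/\varepsilon\bigr)^{1/\eta}<\infty\quad\text{almost surely}.
\end{equation}
Put $W(\varepsilon)=BJ(\varepsilon)\log(2J(\varepsilon))$. Finding $J(\varepsilon)$ takes at most $W(\varepsilon)$ draws. Given the environment, the mean of $\log(2N)$ is at most $\log(4J(\varepsilon))+1/\eta$, so one copy of $T$ takes at most $CW(\varepsilon)$ draws on average. Including the linear algebra, both tasks take at most $CD^3W(\varepsilon)$ operations on average.

Now let $u=0$ and $\varepsilon=1/(4D)$, and condition on the environment. The product of the density of $y$ and the probability (\ref{eq:coin}) is proportional to $\exp\{-w^\T\Sigma^{-1}w/2\}$. The accepted $w$ therefore has law $\mathcal N(0,\Sigma(0))$. We have $2\varepsilon\E|y|^2\le1$. By Jensen's inequality a proposal is accepted with probability at least $e^{-1}$, and it uses at most two copies of $T$ on average. So the algorithm stops, and assertion 1 follows from Lemma~\ref{lem:cond}.

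By Wald's identity, the expected number of draws is at most $C\,\E W(1/(4D))$. Lemma~\ref{lem:access}, (\ref{eq:J}) and H\"older's inequality show that, for any fixed $\kappa'\in(1/\eta,\kappa)$,
$$\E W(1/(4D))\le C\Bigl(D\bigl(\lambda^{-1}\log(2D)\bigr)^{2/\alpha}\Bigr)^{\kappa'}\le C\bigl(D\lambda^{-2/\alpha}\bigr)^\kappa.$$
The algorithm does not use $\lambda$, so we may take $\lambda=\lambda(V)$.
\end{proof}

\subsection{Proofs for the ECS method}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
We build a proposal from a pilot sample. The quality of this sample will affect the cost but not the law of the output.

\textit{A large ball.} Let $I_0=\int_{\R^n}e^{-|u|^\alpha}du$ and
$$\rho=\frac4\lambda\Bigl(\log2+\frac n\alpha\log\frac4\lambda\Bigr),\qquad\mathcal B=\{u\in\R^n:|u|^\alpha\le\rho\}.$$
Then $1\le\rho\le\lambda^{-C}$. Outside $\mathcal B$ we have $e^{-\lambda|u|^\alpha/2}\le e^{-\lambda\rho/4}e^{-\lambda|u|^\alpha/4}$. This gives the first two of the following bounds, and the third follows from the first:
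\begin{equation}\label{eq:ball}
\int_{\mathcal B^c}e^{-\lambda|u|^\alpha/2}du\le\frac{I_0}2,\qquad\int_{\mathcal B^c}|u|^\alpha e^{-\lambda|u|^\alpha/2}du\le\frac{2n}{\alpha\lambda}I_0,\qquad\int_{\mathcal B}e^{-|u|^\alpha}du\ge\frac{I_0}2.
\end{equation}
Let $\mathcal G=\mathcal B\cap(2n\rho)^{-1}\Z^n$. This set contains $0$, has at most $\lambda^{-Cn}$ points, and can be listed in $\lambda^{-Cn}$ operations. Rounding the coordinates of $u\in\mathcal B$ towards zero gives $u'\in\mathcal G$ with $|u-u'|\le1/(2\rho)$. Hence
\begin{equation}\label{eq:net}
\bigl||\langle u,v\rangle|^\alpha-|\langle u',v\rangle|^\alpha\bigr|\le1\quad\text{whenever }|v|\le1,
\end{equation}
by subadditivity if $\alpha\le1$ and by the mean value theorem if $\alpha>1$.

\textit{Batches.} Put $s=2+\log(2\#\mathcal G)$ and $\ell=\lceil s\rho^2\rceil\le\lambda^{-C}$. A \textit{batch} is the function $\widehat H(u)=\ell^{-1}\sum_{i=1}^\ell|\langle u,V_i^o\rangle|^\alpha$ formed from $\ell$ new draws. Its mean is $H(u)$, and on $\mathcal B$ each term $|\langle u,V_i^o\rangle|^\alpha$ lies in $[0,\rho]$. By Jensen's inequality and Hoeffding's lemma,
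$$\E\exp\bigl\{2\max_{\mathcal G}|\widehat H-H|\bigr\}\le\bigl(2\#\mathcal G\,e^{s^2\rho^2/(8\ell)}\bigr)^{2/s}\le e^{9/4}.$$
By (\ref{eq:net}), the deviation $\zeta=\sup_{\mathcal B}|\widehat H-H|$ then satisfies $\E e^{2\zeta}\le C$.

\textit{The proposal.} Generate one batch $H_0$, with deviation $\zeta_0$, and keep it fixed. Define $g(u)=e^{-H_0(u)}$ on $\mathcal B$ and $g(u)=e^{-\lambda|u|^\alpha/2}$ outside $\mathcal B$. We propose $u$ with density proportional to $g$. Since $H_0(u)\le|u|^\alpha$, (\ref{eq:ball}) shows that the proposal lies in $\mathcal B$ with probability at least $1/2$. It also shows that the mean of $|u|^\alpha\mathbf 1\{u\notin\mathcal B\}$ is at most $4n/(\alpha\lambda)$.

We have $g(u)\le e^{\lambda\rho/2}e^{-\lambda|u|^\alpha/2}$. The law with density proportional to the right side is generated from a uniform direction and a gamma variable. Ordinary rejection from this law yields a proposal after at most $2e^{\lambda\rho/2}(2/\lambda)^{n/\alpha}\le\lambda^{-Cn}$ trials on average. It needs no further draws.

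\textit{Acceptance.} For a new batch $\widehat H$, put
$$\Theta=2+\max_{\mathcal G}(H_0-\widehat H)\in[2,\rho+2],\qquad\bar\Theta=\E[\Theta\mid H_0].$$
The number $\bar\Theta$ is unknown, but it does not depend on $u$. We accept $u$ with probability $e^{-\bar\Theta-H(u)}/g(u)$, using the coins described next, and otherwise propose again with the same $H_0$. For every $H_0$, the accepted vector then has density proportional to $e^{-H}$.

If $u\in\mathcal B$, then $\xi=\widehat H(u)-H_0(u)+\Theta$ lies in $[0,2\rho+2]$ by (\ref{eq:net}). Its mean given $H_0$ is $H(u)-H_0(u)+\bar\Theta$. So (T1) provides the required coin.

If $u\notin\mathcal B$, we require heads from two independent coins. The first is the $e^{-\bar\Theta}$-coin obtained from (T1) with $\xi=\Theta$. For the second, let $q=1-H(u)/|u|^\alpha\in[0,1-\lambda]$. Comparing a uniform variable with $|\langle u/|u|,V^o\rangle|^\alpha$ gives a $q$-coin from one draw. Since $q/(1-\lambda/2)\le1-\lambda/2$, (T2) gives a $q/(1-\lambda/2)$-coin from at most $38/\lambda$ draws on average. Flip a Poisson number of these, with mean $(1-\lambda/2)|u|^\alpha$. They all show heads with probability $\exp\{-H(u)+\lambda|u|^\alpha/2\}$, which is the second coin.

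\textit{Cost.} Given $H_0$, one proposal with its test takes at most $\lambda^{-C}$ draws and $\lambda^{-Cn}$ operations on average. We have $\bar\Theta\le2+\zeta_0+\E\zeta$, so a proposal in $\mathcal B$ is accepted with probability at least $ce^{-2\zeta_0}$. The expected number of proposals is thus at most $C\,\E e^{2\zeta_0}\le C$. Wald's identity, applied given $H_0$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ECS}]
Condition on the environment of one round, and write $\Sigma=\Sigma(U)$ and $Q=x^\T(\Sigma^o)^{-1}x$. The two coins in step 2 have probabilities $e^{-Q_0/4}$ and $e^{-Q/2+Q_0/4}$. So the round passes step 2 with probability $e^{-Q/2}$. This step uses $Q_0e^{-Q_0/4}\le2$ copies of $T$ on average.

In step 3 we have $J(\varepsilon)\ge J(1/4)$, and hence $|y_1|^2\le Q_0$. In step 4, the product of the density of $y_2$ and the probability (\ref{eq:coin}) is proportional to $\exp\{-w^\T\Sigma^{-1}w/2\}$ as a function of $y_2$. The map $y_2\mapsto z$ is an affine bijection. The accepted $z$ thus has density $\varphi_\Sigma(\cdot\mid x)$. Moreover, $2\varepsilon\E|y|^2\le2\varepsilon(Q_0+2m)\le1$. As before, each proposal is accepted with probability at least $e^{-1}$ and uses at most two copies of $T$ on average.

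Now average over the environment. By (\ref{eq:dens}), one round produces the output $z$ with the defective density $p(x,z)/p(0)$, whose total mass is $1/\Lambda(x)$. The rounds are independent and identically distributed, which proves assertions 1 and 2.

Apart from the generation of $U$, the expected number of draws in one round is at most
$$C\,\E\Bigl[W(1/4)+e^{-Q/2}\,W\Bigl(\frac1{4(m+Q_0)}\Bigr)\Bigr],$$
with $W$ as in the proof of Theorem~\ref{th:EUS}. The expected number of operations is at most $CD^3$ times this. By (\ref{eq:T}), $\Sigma\preceq\frac54\Sigma_{J(1/4)}$, so $Q_0\le\frac54Q$. Hence $e^{-Q/2}(m+Q_0)^k\le Cm^k$ for each fixed $k>0$. Using (\ref{eq:J}), Lemma~\ref{lem:access}, (\ref{eq:Umom}) and H\"older's inequality, we see that the last display is at most $\lambda^{-C}$, uniformly in $x$. Lemma~\ref{lem:U} and Wald's identity give assertion 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
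We add to the law of $V$ a rare atom that explains the data by one large jump, and show that the algorithm has to find it. Let $\lambda(V)\ge2\lambda$ and write $\Lambda=\Lambda(x)$.

\textit{Three density estimates.} Put $h=(\lambda/(2+|x|))^{C_1}$ with a large constant $C_1$. By Lemma~\ref{lem:Lambda} we can arrange that $h\le1/4$ and $2h\log\Lambda\le1$. Fourier inversion gives $p(y)/p(0)=\E\cos\langle U,y\rangle\ge1-|y|^2\E|U|^2/2$. By (\ref{eq:Umom}) we can thus also arrange that
\begin{equation}\label{eq:near}
p(y)\ge p(0)/2\quad\text{for }|y|\le2^{1/\alpha}h|x|.
\end{equation}
Next, (\ref{eq:dens}) and Jensen's inequality show that, for $s\ge1-h$,
\begin{equation}\label{eq:ray}
p(sx)\le p(0)\,\E e^{-(1-h)^2Q/2}\le p(0)\Lambda^{-(1-h)^2}\le e\,p(0)/\Lambda.
\end{equation}
Finally, for all $y\in\R^n$ and $s>0$,
\begin{equation}\label{eq:tail}
\int p(y,z)\,\mathbf 1\{|z_1|\ge s\}\,dz\le Cp(0)s^{-\alpha}.
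\end{equation}
To see this, use (\ref{eq:dens}) with $y$ in place of $x$. Under $\varphi_{\Sigma(U)}(\cdot\mid y)$, the coordinate $z_1$ equals its mean plus its standard deviation times a standard normal variable $\gamma$. The Cauchy--Schwarz inequality for row $n+1$ of the Cholesky factor of $\Sigma(U)$ gives $z_1^2\le S(Q+\gamma^2)$. By Markov's inequality for $e^{(Q+\gamma^2)/4}$,
$$e^{-Q/2}\,\Prob(Q+\gamma^2\ge s^2/S\mid Q,S)\le\sqrt2\,e^{-s^2/(4S)}.$$
The tail bound for $S$ gives $\E e^{-s^2/(4S)}\le Cs^{-\alpha}$, and (\ref{eq:tail}) follows.

\textit{Two perturbations.} Let $a\ge1$ and $\delta\in(0,1/2]$. Let $e_1$ be the first unit vector of $\R^m$ and put $\varrho=(|x|^2+a^2)^{1/2}$. Let $V_\pm$ equal $(x,\pm ae_1)/\varrho$ with probability $\delta$, and $V$ otherwise. Then $\lambda(V_\pm)\ge\lambda$. The corresponding stable vector is
$$\bX_\pm=\sigma\bX+\zeta\,(x,\pm ae_1),\qquad\sigma=(1-\delta)^{1/\alpha}\in[2^{-1/\alpha},1].$$
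Here $\zeta$ is an independent $S\alpha S$ variable with scale $q^{1/\alpha}$, where $q=\delta\varrho^{-\alpha}\le1$. The standard $S\alpha S$ density at $s$ is comparable to $(1+|s|)^{-1-\alpha}$, so
$$\Prob(\zeta>h)\le Cqh^{-\alpha},\qquad\Prob(1-h<\zeta<1)\ge cqh.$$
Given $\bX_+^o=x$, the probability that coordinate $n+1$ of $\bX_+$ is not positive equals
$$\frac{\E\int p\bigl((1-\zeta)x/\sigma,z\bigr)\,\mathbf 1\{\sigma z_1+a\zeta\le0\}\,dz}{\E\,p\bigl((1-\zeta)x/\sigma\bigr)}.$$
By (\ref{eq:near}), the denominator is at least $cqh\,p(0)$. In the numerator, the event $\zeta\le h$ contributes at most $e\,p(0)/\Lambda$ by (\ref{eq:ray}). On the event $\zeta>h$ the indicator forces $|z_1|\ge ah$, so this event contributes at most $Cqh^{-\alpha}p(0)(ah)^{-\alpha}$ by (\ref{eq:tail}). The ratio is therefore at most
$$\frac{C_2}{qh\Lambda}+\frac{C_2}{h^{1+2\alpha}a^\alpha}$$
for a constant $C_2\ge1$. The same bound holds for the conditional probability that coordinate $n+1$ of $\bX_-$ is not negative.

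Choose $a=(20C_2h^{-1-2\alpha})^{1/\alpha}$ and $\delta=20C_2\varrho^\alpha/(h\Lambda)$, so that both terms equal $1/20$. Then
\begin{equation}\label{eq:delta}
\delta\Lambda\le\bigl((2+|x|)/\lambda\bigr)^C.
\end{equation}
If this choice gives $\delta>1/2$, the theorem follows from (\ref{eq:delta}) alone after enlarging $C$. So assume $\delta\le1/2$.

\textit{Coupling.} The first coordinate of the output is positive with probability at least $0.9-0.25$ under $V_+$, and with probability at most $0.1+0.25$ under $V_-$. Run the algorithm on draws of $V$. Then run it again with the same internal randomness, after replacing each draw by the new atom independently with probability $\delta$. The two runs agree unless one of the $\tau$ draws used by the first run is replaced, and this has probability at most $\delta\,\E\tau$. Doing this for both signs gives $0.3\le2\delta\,\E\tau$. Together with (\ref{eq:delta}), this proves the theorem.
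\end{proof}

\subsection{Proof for the L\'evy motion}

\begin{proof}[Proof of Theorem~\ref{th:NP}]
We reduce from the NP-complete subset sum problem \cite{GJ79}: given positive integers $a_1,\ldots,a_k$ and an integer $s$, decide whether some of the $a_j$ add up to $s$. Let $k\ge2$ and $R=k^{C_3k}$, where $C_3$ is a large integer depending on $\alpha$. Prescribe the $k+1$ observations
$$Y(j,2)=R(a_1+\cdots+a_j),\quad j=1,\ldots,k,\qquad Y(k,1)=Rs.$$
Their binary length is polynomial in the size of the instance.

The masses that $M$ gives to the $2k$ unit squares in $[0,k]\times[0,2]$ are independent. Their common density $g$ is comparable to $(1+|z|)^{-1-\alpha}$. The first $k$ observations say that column $j$ has total mass $Ra_j$. Given this, the masses $Z_j$ of the lower squares are independent, with densities
$$h_j(z)=g(z)\,g(Ra_j-z)/(g*g)(Ra_j).$$
Let $d_j(z)=\dist(z,\{0,Ra_j\})$. The density $g*g$ is comparable to $g$, and one of $|z|$ and $|Ra_j-z|$ is at least $Ra_j/2$. Hence
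$$h_j(z)\le C(1+d_j(z))^{-1-\alpha}\quad\text{for all }z,\qquad h_j(z)\ge c\quad\text{if }d_j(z)\le1.$$
The last observation says that $Z_1+\cdots+Z_k=Rs$. The conditional density of $Y(1,1)=Z_1$ is therefore proportional to
$$\psi(z)=h_1(z)F(Rs-z),\qquad F=h_2*\cdots*h_k.$$

Let $\mathcal A$ be the set of subset sums of $a_2,\ldots,a_k$. If $z_2+\cdots+z_k=y$, then $d_j(z_j)\ge\dist(y,R\mathcal A)/k$ for some $j$. Bounding that factor and integrating the others gives
$$F(y)\le Ck\bigl(1+\dist(y,R\mathcal A)/k\bigr)^{-1-\alpha}.$$
If $\dist(y,R\mathcal A)\le1/2$, fix a subset that attains this distance. Restrict each of $z_3,\ldots,z_k$ to lie within $1/(2k)$ of $Ra_j$ or of $0$, according to whether $j$ is in the subset. Then $d_2(z_2)\le1$, and so $F(y)\ge(c/k)^k$.

Suppose that $s\in\mathcal A$ and $s-a_1\notin\mathcal A$, that is, the instance is solvable but only without $a_1$. Then $\psi\ge(c/k)^k$ on $[-1/2,1/2]$. If $|z|\ge R/4$, there are two cases. Either $d_1(z)\ge R/4$, or $|z-Ra_1|<R/4$ and hence $\dist(Rs-z,R\mathcal A)\ge3R/4$. The upper bounds above show that both the supremum and the integral of $\psi$ over $\{|z|\ge R/4\}$ are at most $Ck^4R^{-\alpha}$. For large $C_3$, the interval $(-R/4,R/4)$ thus contains every mode and at least $99\%$ of the conditional probability, and so also the median.

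If the instance is solvable only with $a_1$, the same holds for the interval $(Ra_1-R/4,Ra_1+R/4)$. This follows by exchanging the two rows of squares.

Suppose now that one of the three tasks can be solved in randomized polynomial time. Include $a_1$ in the subset if the answer exceeds $Ra_1/2$, and exclude it otherwise. If exactly one of these choices extends to a solution, it is made with probability at least $0.74$. A majority vote over $O(\log k)$ repetitions reduces the error probability to $1/(2k)$. If both choices extend to a solution, either will do. Continue with the remaining numbers and the updated target, decide the last number by inspection, and check the resulting subset. A solvable instance is recognized with probability at least $1/2$, and an unsolvable one is never accepted. Hence the subset sum problem lies in RP, and $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
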